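\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Hm}{\mathbb{H}^m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\db}{\bar d}
\newcommand{\link}[1]{\to_{#1}}
\DeclareMathOperator{\supp}{supp}

\title{Hyperbolic Optimal Transport in Infinite Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a closed hyperbolic manifold, optimal transport for the cost $\ln\cosh d$ yields a power diagram with prescribed cell masses, and the only obstruction is the total mass.
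When the volume is infinite, the total cost may diverge, and solutions of truncated problems may lose mass at infinity.
We solve the existence problem on every geometrically finite hyperbolic manifold, including $\Hm$ itself, for arbitrary locally finite targets.
A solution exists if and only if source and target have the same total mass and are infinite near the same points at infinity. No growth, density or invariance condition is placed on the target.
The solution is unique exactly when the volume is finite.
The same method shows that every locally finite measure on $\Hm$ is the Gauss curvature measure of a convex set in the future cone of Minkowski space.
\end{abstract}

\section{Introduction}

Semi-discrete optimal transport asks for a power diagram with given sites and given cell masses.
In hyperbolic geometry the natural cost is $c(x,y)=\ln\cosh d(x,y)$, because its cells lift to convex sets.
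Ng and Gu \cite{NG} treat a closed hyperbolic manifold, a continuous source density (taken to be positive in their proof), and finitely many sites with positive masses of the correct sum.
Their main theorem gives a height vector that realizes these masses. It is unique up to a constant, it minimizes a convex energy, and it defines an optimal map.

That theorem does not cover hyperbolic space itself, or any manifold with a funnel.
There the volume is infinite, so cells of finite volume require infinitely many sites.
Equality of total masses then says very little, and in general there is no finite cost to minimize.
We therefore pose the problem as follows.

\begin{problem}[Hyperbolic transport without compactness]\label{prob}
Let $M=\Hm/\Gamma$ be a complete hyperbolic manifold, $m\ge2$, and let $\mu$ be a measure with positive density on $M$.
Let $\{p_i\}_{i\in I}$ be a locally finite family of distinct points, with masses $\nu_i\in(0,\infty)$.
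Decide whether there is a height vector $\varphi\in\R^I$ for which the cells
\[
W_i(\varphi)=\{x\in M : c(x,p_i)-\varphi_i\le c(x,p_j)-\varphi_j\ \text{for all } j\in I\}
\]
cover $M$ and satisfy $\mu(W_i(\varphi))=\nu_i$ for every $i$.
\end{problem}

One may solve truncated problems and pass to a limit. The potentials converge, since they are $1$-Lipschitz, but the limit may send part of $\mu$ to infinity or supply part of the target from infinity.
Our approach is to choose the truncation.
We put adjustable sources and sinks near the ideal boundary, and we record each unwanted transport pair as a directed edge between two ideal points.
Hyperbolic geometry allows this to be done so that the edges cannot form long chains.
The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma then gives a choice of sources and sinks for which there are no edges at all.

The contributions of this paper are the following.
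\begin{itemize}
\item We give a necessary and sufficient condition for solvability on every geometrically finite $M$, when $\mu$ is infinite near the same points at infinity as the volume. The target may be any locally finite measure (Theorem \ref{thm:main} and Corollary \ref{cor:semi}). For the volume of $\Hm$, Problem \ref{prob} is solvable if and only if every half-space carries infinite target mass, and the cells can then be taken to be compact polytopes.
\item We prove that uniqueness holds exactly in finite volume. In infinite volume, every solvable problem has a continuum of solutions.
\item We prescribe the Gauss curvature measure of convex sets in Minkowski space with no condition on the total mass (Theorem \ref{thm:gauss}).
\end{itemize}
For closed $M$ we recover the main theorem of \cite{NG}. The finite-volume case is close to known results on finite measures, and the main novelty is the infinite-volume case.

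Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 contains the statements and proofs, Section 5 gives examples, and Section 6 lists some questions that remain.

\section{Background}

Throughout, $\Gamma$ is a torsion-free discrete group of isometries of $\Hm$, with $m\ge2$, and $M=\Hm/\Gamma$.
We write $d$ for distance, $\sigma$ for volume and $c=\ln\cosh d$, both on $M$ and on $\Hm$.
Measures on $M$ are Borel and finite on compact sets.

\subsection{Optimal Transport}

A set $G\subset M\times M$ is \emph{cyclically monotone} if $\sum_i c(x_i,y_i)\le\sum_i c(x_i,y_{i+1})$ for every finite, cyclically indexed family of pairs $(x_i,y_i)\in G$.
For a $1$-Lipschitz function $\psi:M\to\R$, put
\[
\psi^c(y)=\inf_{x\in M}\{c(x,y)-\psi(x)\},\qquad
\partial^c\psi=\{(x,y):\psi(x)+\psi^c(y)=c(x,y)\}.
\]
Since $d-\ln2\le c\le d$, the function $\psi^c$ is finite, and it is $1$-Lipschitz. The set $\partial^c\psi$ is closed and cyclically monotone.
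If $(x,y)\in\partial^c\psi$, we call $y$ a \emph{partner} of $x$.

Conversely, by the Rockafellar--R\"uschendorf construction \cite[Chapter 5]{Villani}, every cyclically monotone set lies in $\partial^c\psi$ for some $\psi$ which is an infimum of functions $c(\cdot,y)+\text{const}$ and is finite at one point. Such a $\psi$ is finite everywhere and $1$-Lipschitz.

\begin{definition}
A \emph{potential} is a $1$-Lipschitz function for which every point of $M$ has a partner.
\end{definition}

A lift $(\tilde x,\tilde y)$ of $(x,y)$ to $\Hm\times\Hm$ is \emph{short} if $d(\tilde x,\tilde y)=d(x,y)$.
Lifting does not decrease distances. Hence short lifts of two pairs $(x,y),(x',y')$ of a cyclically monotone set satisfy
\begin{equation}\label{eq:mono}
\cosh d(\tilde x,\tilde y)\cosh d(\tilde x',\tilde y')\le\cosh d(\tilde x,\tilde y')\cosh d(\tilde x',\tilde y).
\end{equation}

\begin{proposition}\label{prop:basic}
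Let $\psi$ be $1$-Lipschitz and let $(x,y)\in\partial^c\psi$.
\begin{enumerate}
\item[(a)] We have $\psi(z)-\psi(x)<d(z,x)$ for all $z\ne x$.
\item[(b)] If $\psi$ is differentiable at $x$, then $\nabla\psi(x)=-\tanh(d(x,y))\,v$, where $v$ is the initial unit vector of any minimizing geodesic from $x$ to $y$. In particular $|\nabla\psi(x)|<1$, and $y$ is the only partner of $x$.
\item[(c)] If $z,z'$ lie in this order on a minimizing geodesic from $x$ to $y$, then
\begin{equation}\label{eq:slope}
\psi(z)-\psi(z')\ge d(z,z')-e^{-2d(z',y)}.
\end{equation}
\end{enumerate}
If $\psi$ is a potential, the partners of the points of a compact set form a compact set.
\end{proposition}

\begin{proof}
We have $\psi(z)-\psi(x)\le c(z,y)-c(x,y)$ for all $z$. This gives (a), since $|\tanh|<1$.
For a short lift, it also shows that the smooth function $c(\cdot,\tilde y)+\text{const}$ touches the lift of $\psi$ from above at $\tilde x$. This gives (b).
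Next, $\ln\cosh t=t-\ln2+\ln(1+e^{-2t})$ yields $\psi(x)-\psi(z')\ge d(x,z')-e^{-2d(z',y)}$. Adding $\psi(z)-\psi(x)\ge-d(x,z)$ proves (c).

Finally, suppose $x_n\to x$ and partners $y_n$ of $x_n$ leave every compact set. By (c), there is a point $z'$ with $\psi(x)-\psi(z')=d(x,z')=1$. By (a), $z'$ has no partner, so $\psi$ is not a potential. Since $\partial^c\psi$ is closed, the last assertion follows.
\end{proof}

By Rademacher's theorem, a potential $\psi$ defines almost everywhere a map $T_\psi$, which sends a point to its partner.
By (b), two potentials with the same map differ by a constant.

\begin{definition}
Let $\mu\ll\sigma$. A \emph{solution} for $(\mu,\nu)$ is a potential $\psi$ with $(T_\psi)_\#\mu=\nu$.
\end{definition}

For discrete $\nu$ this is equivalent to solving Problem \ref{prob}; see Corollary \ref{cor:semi}.

\subsection{Hyperbolic Geometry}

\subsubsection{The Conformal Boundary}

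Let $\Omega$ be the domain of discontinuity of $\Gamma$ in the sphere at infinity. The \emph{conformal boundary} of $M$ is $F=\Omega/\Gamma$.
In the Klein model, with $\Pi$ the hyperplane $\{x_1=0\}$,
\begin{equation}\label{eq:klein}
\cosh d(x,y)=\frac{1-x\cdot y}{\sqrt{1-|x|^2}\sqrt{1-|y|^2}},\qquad
\sinh d(x,\Pi)=\frac{|x_1|}{\sqrt{1-|x|^2}}.
\end{equation}
Put $B_t=\{x:|x|\le1,\ x_1>t\}$.
The group $\Gamma$ acts freely and properly discontinuously on $\Hm\cup\Omega$. So for each $\xi\in F$ there are Klein coordinates in which $(1,0,\dots,0)$ is a lift of $\xi$, and $B_0$ lies in $\Hm\cup\Omega$ and is disjoint from its other $\Gamma$-translates.
We call the projections $U\subset V$ of $B_{9/10}\subset B_0$ a \emph{chart} at $\xi$. The neighborhood $V$ can be taken arbitrarily small.

Any $x,y\in B_{9/10}$ satisfy
\begin{equation}\label{eq:cap}
x\cdot y>0.81-0.19=0.62 .
\end{equation}
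Thus $1-x\cdot y<x_1y_1$, and for interior points \eqref{eq:klein} gives $d(x,y)\le d(x,\Pi)+d(y,\Pi)$.
A path from $x$ to $\gamma y$, with $\gamma\neq1$, must leave $B_0$ and enter $\gamma B_0$, so its length is at least $d(x,\Pi)+d(y,\Pi)$.
Hence \emph{every pair of points of $B_{9/10}\cap\Hm$ is a short lift}.

\subsubsection{Geometrically Finite Manifolds}

In the upper half-space model we write $s(z)$ for the height of $z$.
If $\infty$ is a parabolic fixed point, its stabilizer $\Gamma_\infty$ acts by Euclidean isometries, and it acts cocompactly on an invariant affine subspace $A\subset\R^{m-1}$.
Let $\ell(z)$ be the Euclidean distance from $z$ to $A$, and let $C(t)=\{\ell\ge t\}$ in the closed half-space.
If $C(t_0)\subset\Hm\cup\Omega$ and $C(t_0)/\Gamma_\infty$ embeds in $(\Hm\cup\Omega)/\Gamma$, the image is called a standard cusp region.

Following Bowditch \cite[GF1]{Bowditch}, $M$ is \emph{geometrically finite} if $(\Hm\cup\Omega)/\Gamma$ is the union of a compact set and finitely many disjoint standard cusp regions.
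\emph{We assume this from now on.}
The class contains $\Hm$, all manifolds of finite volume, all convex cocompact manifolds, and all complete hyperbolic surfaces with finitely generated fundamental group.

We add one point, called a \emph{cusp}, for each region, with neighborhood basis given by the sets $C(t)/\Gamma_\infty$.
This produces a compact metrizable space $\Mb$. We fix a metric $\db$ on it and put $\partial M=\Mb\setminus M$.
A cusp has \emph{full rank} if $A=\R^{m-1}$. Such a cusp is isolated in $\partial M$ and has a neighborhood of finite volume. All other cusps lie in the closure of $F$.

\begin{definition}
Let $S$ be the closure of $F$ in $\Mb$.
For a measure $\lambda$ on $M$, let $S(\lambda)$ be the closed set of points of $\partial M$ all of whose neighborhoods have infinite $\lambda$-measure.
A \emph{source measure} is a measure $\mu=f\sigma$ with $f>0$ almost everywhere and $S(\mu)=S$.
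\end{definition}

Thus $S$ is $\partial M$ without the cusps of full rank. We have $S(\sigma)=S$, and $S$ is empty exactly when $M$ has finite volume.
Any measurable density between two positive constants gives a source measure.

\section{Related Work}

\subsection{Optimal Transportation}

Euclidean power diagrams with prescribed masses were constructed by Aurenhammer, Hoffmann and Aronov \cite{AHA}, and by Gu, Luo, Sun and Yau \cite{GLSY}.
McCann \cite{McCann} showed that cyclical monotonicity can replace cost minimization for probability measures without moments. Figalli \cite{Figalli} extended this to manifolds; see also \cite[Chapter 10]{Villani}.
We take the same point of view. In those works the limit of the approximating plans has the correct marginals because finite measures are tight, and this is the step that fails for infinite measures.

Two classes of infinite measures have been studied from this angle.
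De Valk and Segers \cite{dVS}, and Reber, Sabourin, Segers and de Valk \cite{RSSV}, construct cyclically monotone couplings of measures on Euclidean space that are finite away from the origin.
Huesmann and Sturm \cite{HS} and Huesmann \cite{Huesmann} couple equivariant random measures when the mean cost per unit volume is finite.
Our measures are infinite along a whole boundary, and we assume neither invariance nor a cost bound.

Our criterion resembles the theorem of Greene and Shiohama \cite{GS}, by which two volume forms are related by a diffeomorphism if they have equal total mass and are infinite on the same ends. Here the points of $\partial M$ take the place of the ends.
The use of a boundary as a reservoir of mass appears in the work of Figalli and Gigli \cite{FG}.

\subsection{Hyperbolic Geometry}

Oliker \cite{Oliker} related Alexandrov's curvature prescription problem to optimal transport.
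Bertrand \cite{Bertrand} solved its Lorentzian version on compact hyperbolic orbifolds, for general curvature measures. The solutions are Fuchsian convex bodies in the sense of Fillastre \cite{Fillastre}.
Ng and Gu \cite{NG}, building on Zeng's thesis \cite{Zeng}, gave the semi-discrete variational theory and an algorithm.

Without a group action, the closest result is Schneider's solution of the Gauss image problem for pseudo-cones \cite{Schneider1,Schneider2}. It applies to the future cone, but both measures must be finite, which excludes hyperbolic volume.
Gusakova and Spanos \cite{GuS} study infinite power diagrams in $\Hm$ for the same cost. They start from given weights and find conditions for the diagram to be a tessellation. We consider the inverse problem, in which the cell masses are given.

\section{Hyperbolic Optimal Transport in Infinite Volume}

\subsection{Cyclical Monotonicity at Infinity}

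We first establish two geometric facts: an ideal point cannot both receive and emit long transport pairs, and a short pair near the conformal boundary shields the ideal point behind it.

Fix $o\in M$. Put $r(x)=d(o,x)$, and let $(x|y)=\frac12(r(x)+r(y)-d(x,y))$ be the Gromov product. It lies between $0$ and $\min\{r(x),r(y)\}$.

\begin{proposition}\label{prop:gromov}
Let $x_n,y_n\in M$ converge to $x,y\in\Mb$. If $x=y\in\partial M$, then $(x_n|y_n)\to\infty$. If $x\ne y$, then $(x_n|y_n)$ is bounded.
\end{proposition}

\begin{proof}
Let $x=y\in F$. Take a chart with $o\notin V$ and lift the sequences to $B_0$. Then $r(x_n)\ge d(\tilde x_n,\Pi)$, and likewise for $y_n$. By \eqref{eq:klein},
\[
e^{-2(x_n|y_n)}\le\frac{2(1-\tilde x_n\cdot\tilde y_n)}{(\tilde x_n)_1(\tilde y_n)_1}\longrightarrow0 .
\]

Let $x=y$ be a cusp. Take $t_0$ so large that $C(t_0)$ contains no lift of $o$.
We use $\cosh d(z,w)=1+|z-w|^2/(2s(z)s(w))$ and $s\le\ell$. They show that the projection of a point $z\in C(2t_0)$ satisfies $e^{r}\ge\ell(z)^2/(8t_0s(z))$.
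By cocompactness, $x_n$ and $y_n$ have lifts in $C(2t_0)$ whose orthogonal projections to $A$ are within a fixed distance $D$. Their distances $\ell_n,\ell_n'$ to $A$ tend to infinity, and
\[
e^{-2(x_n|y_n)}\le64t_0^2\,\frac{2\ell_n\ell_n'+(\ell_n+\ell_n'+D)^2}{(\ell_n\ell_n')^2}\longrightarrow0 .
\]

For the second assertion, suppose $(x_n|y_n)\to\infty$ along a subsequence. Then $x,y\in\partial M$, and we must show $x=y$.
If one of them, say $x$, is in $F$, take short lifts with $\tilde x_n\to\tilde x\in\Omega$. Their Gromov product in $\Hm$, based at a fixed lift of $o$, is at least $(x_n|y_n)$. So $\tilde y_n\to\tilde x$, and $y=x$.

Suppose instead that $x,y$ are distinct cusps. On a minimizing geodesic from $x_n$ to $y_n$, choose $z_n$ at a small fixed positive $\db$-distance from $x$. A subsequence converges to a point $z$ which is not a cusp.
The triangle inequality gives $(x_n|z_n)\ge(x_n|y_n)$. So $z=x$ by the previous case, a contradiction.
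\end{proof}

\begin{definition}
Let $G\subset M\times M$ and $a,b\in\Mb$. There is an \emph{$\varepsilon$-link} from $a$ to $b$, written $a\link{\varepsilon}b$, if either $\db(a,b)\le\varepsilon$, or some $(x,y)\in G$ satisfies $\db(a,x)\le\varepsilon$ and $\db(y,b)\le\varepsilon$.
\end{definition}

\begin{proposition}\label{prop:links}
For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon)\in(0,\varepsilon]$ with the following property.
Let $G$ be cyclically monotone, let $k\le5$, and suppose that
\[
a_0\link{\delta}a_1\link{\delta}\cdots\link{\delta}a_k,\qquad a_1,\dots,a_{k-1}\in S .
\]
Then $\db(a_{i-1},a_i)>\varepsilon$ for at most one $i$, and $a_0\link{\varepsilon}a_k$.
\end{proposition}

\begin{proof}
Otherwise there are counterexamples $G_n,(a^n_i)$ with $\delta_n\to0$. We may assume that $k$ is fixed and $a_i^n\to a_i$.
Call step $i$ nontrivial if $a_{i-1}\neq a_i$. For such a step, $(a_{i-1},a_i)$ is a limit of pairs in $G_n$.
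If at most one step is nontrivial, both conclusions hold for large $n$.

So there are two nontrivial steps with only trivial steps between them. This gives pairs $(x_n,y_n)\to(x,\eta)$ and $(x_n',y_n')\to(\eta,y')$ in $G_n$, with $\eta\in S$ and $x\ne\eta\ne y'$.
Monotonicity and $d-\ln2\le c\le d$ give
\[
d(x_n,y_n)+d(x_n',y_n')\le d(x_n,y_n')+d(x_n',y_n)+2\ln2 ,
\]
and therefore $(x_n'|y_n)\le(x_n|y_n)+(x_n'|y_n')+\ln2$.
By Proposition \ref{prop:gromov}, the left side tends to infinity and the right side is bounded.
\end{proof}

In a chart $U\subset V$, the radial projection $\tilde y\mapsto\tilde y/|\tilde y|$ of the Klein ball defines a continuous map $P:U\cap M\to U\cap F$.

\begin{proposition}\label{prop:shield}
Let $(x_n,y_n)$ and $(x_n',y_n')$ belong to a cyclically monotone set $G_n$.
Suppose that $x_n'\in U$, that $y_n'\to y'\in U\cap M$, and that $y_n\to P(y')$.
Then $x_n\in V$ for all large $n$.
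\end{proposition}

\begin{proof}
For large $n$, lift $x_n',y_n',y_n$ to $B_{9/10}$. Then $(\tilde x_n',\tilde y_n')$ is short. Choose $\tilde x_n$ so that $(\tilde x_n,\tilde y_n)$ is also short.
We have $\tilde y_n\to a$ and $\tilde y_n'\to ta$, where $a\in B_{9/10}$ is a unit vector and $0<t<1$.
Let $(u,u')$ be any limit point of $(\tilde x_n,\tilde x_n')$. By \eqref{eq:mono} and \eqref{eq:klein},
\[
(1-u\cdot a)(1-t\,u'\cdot a)\le(1-t\,u\cdot a)(1-u'\cdot a).
\]
This simplifies to $u\cdot a\ge u'\cdot a$, and $u'\cdot a\ge0.62$ by \eqref{eq:cap}.
If $u_1\le0$, then $u\cdot a\le\sqrt{0.19}<0.62$. Hence $u\in B_0$, which is open in the closed ball.
\end{proof}

\subsection{Choosing the Approximation}

Put $X=\Mb\setminus S$. This is $M$ together with its cusps of full rank.
A measure $\lambda$ on $M$ with $S(\lambda)\subset S$ extends by zero to a measure on $X$ that is finite on compact sets.
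Vague convergence on $X$ means convergence against continuous functions with compact support in $X$.

\begin{definition}
Let $S(\mu),S(\nu)\subset S$. An \emph{approximating sequence} for $(\mu,\nu)$ is a sequence of finitely supported measures $\pi_n$ on $M\times M$, with cyclically monotone supports $G_n$, whose marginals converge vaguely on $X$ to $\mu$ and $\nu$.
\end{definition}

The marginals are allowed to carry arbitrary extra mass near $S$. The next definition describes the demands that can be met by using this freedom.
In the rest of this subsection we assume $S\ne\varnothing$.

\begin{definition}
A \emph{rule} $R$ assigns to each finite cyclically monotone set $G$ a set $R(G)\subset S\times S$ of \emph{edges}, such that $R(G)\subset R(G')$ whenever $G\subset G'$.
An \emph{$\varepsilon$-chain} of length $N$ for $G$ is a sequence of edges $(a_1,b_1),\dots,(a_N,b_N)\in R(G)$, not necessarily distinct, with $b_i\link{\varepsilon}a_{i+1}$ for all $i<N$.
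The rule is \emph{terminating} if there are $\varepsilon>0$ and $N$ such that no $G$ has an $\varepsilon$-chain of length $N$.
An approximating sequence \emph{obeys} $R$ if $R(G_n)=\varnothing$ for all large $n$.
\end{definition}

We write $R\subset R'$ if $R(G)\subset R'(G)$ for every $G$. The rule with no edges is terminating.

\subsubsection{The Fixed Point Argument}

The KKM lemma \cite{KKM} concerns closed subsets $Z_1,\dots,Z_k$ of the simplex $\Delta=\{t\in[0,1]^k:\sum t_i=1\}$.
It states that they have a common point, provided that every $t\in\Delta$ lies in some $Z_i$ with $t_i>0$.

\begin{proposition}\label{prop:kkm}
Let $S(\mu),S(\nu)\subset S$, and let $R_1\subset R_2\subset\cdots$ be terminating rules. Then some approximating sequence for $(\mu,\nu)$ obeys all of them.
\end{proposition}

\begin{proof}
Both measures are vague limits on $X$ of finitely supported measures on $M$. So it suffices to prove the following claim, and to apply it with $R=R_n$ and $\kappa=1/n$.

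\emph{Let $R$ be terminating, let $\mu',\nu'$ be finitely supported measures on $M$, and let $\kappa>0$. Then there is a measure on $M\times M$ with finite cyclically monotone support $G$, such that $R(G)=\varnothing$ and the marginals differ from $\mu',\nu'$ only within $\db$-distance $\kappa$ of $S$.}

Step 1: a family of finite problems.
Let $\varepsilon,N$ be the constants of $R$.
Choose distinct points $z_1,\dots,z_k\in M$, outside the supports of $\mu',\nu'$ and within $\kappa$ of $S$, so that each point of $S$ is within $\varepsilon/2$ of one of them.
Let $L=\nu'(M)+1$. For $t\in\Delta$ put
\[
q_i(t)=\bigl(kL+\mu'(M)-\nu'(M)\bigr)t_i-L,\quad
\mu_t=\mu'+\sum_iq_i(t)^-\delta_{z_i},\quad
\nu_t=\nu'+\sum_iq_i(t)^+\delta_{z_i},
\]
where $q^\pm=\max\{\pm q,0\}$. The measures $\mu_t,\nu_t$ have equal mass, and no $z_i$ is an atom of both.

Step 2: a continuous choice of optimal plans.
Plans between $\mu_t$ and $\nu_t$ are nonnegative matrices with a fixed finite index set.
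Call a matrix a circuit if it has alternating entries $\pm1$ along a simple cycle of the complete bipartite graph, and zeros elsewhere.
The difference of two plans with the same marginals is a positive combination of circuits that agree with it in sign.
So a plan is optimal if and only if no circuit of negative cost has all its negative entries in the support of the plan.

There are finitely many circuits. Choose a cost matrix $c'$ near $c$ such that no circuit has $c'$-cost zero, and every circuit of negative $c$-cost has negative $c'$-cost.
Then the $c'$-optimal plan $\pi_t$ is unique. It is also $c$-optimal, so its support $G_t$ is cyclically monotone.
If $t_n\to t$ and $\pi_{t_n}\to\pi$, then $\supp\pi\subset G_{t_n}$ for large $n$. Thus $\pi$ is $c'$-optimal and equals $\pi_t$.
It follows that $\pi_t$ is continuous in $t$, and so
\begin{equation}\label{eq:lsc}
G_t\subset G_{t'}\quad\text{for all $t'$ near $t$.}
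\end{equation}

Step 3: a directed graph on $\{1,\dots,k\}$, with loops allowed.
Draw an arc of the first kind from $i$ to $j$ if $(z_i,z_j)\in G_t$.
Draw an arc of the second kind if some $(a,b)\in R(G_t)$ has $\db(a,z_i)\le\varepsilon/2$ and $\db(b,z_j)\le\varepsilon/2$.
Let $Z_i$ be the set of $t$ for which no arc leaves $i$. It is closed, by \eqref{eq:lsc} and the monotonicity of $R$.

Two arcs of the first kind cannot be consecutive, since no $z_j$ is an atom of both marginals.
So an infinite walk would contain infinitely many arcs of the second kind, and successive ones would be adjacent or separated by a single arc of the first kind.
The corresponding edges would form an infinite $\varepsilon$-chain, which is impossible.
Hence every $t$ lies in some $Z_i$.

If $t_i=0$, then $\mu_t(\{z_i\})=L>\nu'(M)$. So $z_i$ sends mass to some $z_j$, and $t\notin Z_i$.
The KKM lemma now gives a $t$ for which the graph has no arcs.
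Every edge of $R(G_t)$ would produce an arc, so $R(G_t)=\varnothing$.
\end{proof}

\subsubsection{Rules That Prevent Loss of Mass}

\begin{proposition}\label{prop:extend}
Let $S(\mu)\subset S$ and $S(\nu)=S$. Let $R$ be a terminating rule and let $\tau>0$.
Then there are a terminating rule $R'\supset R$ and a number $\theta>0$ such that every approximating sequence for $(\mu,\nu)$ that obeys $R'$ satisfies, for all large $n$,
\begin{equation}\label{eq:Y}
(x,y)\in G_n,\ \ \db(y,S)\le\theta\quad\Longrightarrow\quad\db(x,y)<\tau .
\end{equation}
If instead $S(\mu)=S$ and $S(\nu)\subset S$, the same holds with \eqref{eq:Y} replaced by
\begin{equation}\label{eq:X}
(x,y)\in G_n,\ \ \db(x,S)\le\theta\quad\Longrightarrow\quad\db(x,y)<\tau .
\end{equation}
\end{proposition}

\begin{proof}
Since $c$ is symmetric, reversing all pairs, edges and chains turns the first statement into the second. We prove the first.

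Step 1: constants.
Let $\varepsilon,N$ be the constants of $R$, and let $\delta=\delta(\varepsilon)$ be given by Proposition \ref{prop:links}.
Choose $\xi_1,\dots,\xi_J\in F$ so that every point of $S$ is within $\delta/2$ of one of them.
Take charts $U_j\subset V_j$ at $\xi_j$, with radial projections $P_j$, such that each $V_j$ has $\db$-diameter less than $\min\{\delta/2,\tau\}$.
Choose $\tau'\in(0,\tau]$ so that, for every $j$, the set $U_j$ contains all points within $2\tau'$ of $\xi_j$. Put
\[
\delta_0=\min\{\delta,\ \delta(\tau'/4)\}\le\tau'/4,\qquad K=\{z\in\Mb:\db(z,S)\ge\delta_0\}.
\]
The set $K$ is compact in $X$, so $\mu(K)<\infty$.
Since $\xi_j\in S(\nu)$, there is an open set $O_j$ with compact closure in $M$, lying within $\delta_0$ of $\xi_j$, such that
\begin{equation}\label{eq:heavy}
\nu(O_j)>\mu(K).
\end{equation}

Step 2: the new edges.
Let $R^0(G)$ consist of all $(a,b)\in S\times S$ for which some $(x,y)\in G$ satisfies
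\[
\db(x,y)\ge\tau',\qquad\db(a,x)\le\delta_0,\qquad\db(y,b)\le\delta_0 .
\]
For $0<\theta\le\delta_0$, let $R^\theta(G)$ consist of all $(a,b)\in S\times S$ with $\db(a,b)\le\delta$ such that both of the following hold:
\begin{enumerate}
\item[(i)] $a=P_j(y')$ for some $j$ and some $(x',y')\in G$ with $x'\in U_j$ and $y'\in O_j$;
\item[(ii)] some $(x,y)\in G$ satisfies $\db(x,y)\ge\tau$ and $\db(y,b)\le\theta$.
\end{enumerate}
These are rules. We call their edges \emph{new}, and we put $R'=R\cup R^0\cup R^\theta$.

Every new edge $(a,b)$ satisfies $a\link{\delta}b$. The point $x$ in its definition satisfies $x\link{\delta_0}b$ and $\db(x,b)>\tau'/4$.
An edge of $R^0$ also satisfies $a\link{\delta_0}b$ and $\db(a,b)>\tau'/4$.

Step 3: $R'$ is terminating for small $\theta$.
In a $\theta$-chain, a new edge $(a,b)$ is never followed by an edge $(a',b')$ of $R^0$.
Otherwise the path $x\link{\delta_0}b\link{\delta_0}a'\link{\delta_0}b'$ would have two steps longer than $\tau'/4$, contrary to Proposition \ref{prop:links}.

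We claim that, for all small $\theta$, an edge of $R^\theta$ is never followed by another one.
If not, there are $\theta_n\to0$, sets $G_n$, and edges $(a_n,b_n),(a_n',b_n')\in R^{\theta_n}(G_n)$ with $b_n\link{\theta_n}a_n'$.
Let $(x_n,y_n)$ be the pair in (ii) for the first edge, and let $(x_n',y_n')$ be the pair in (i) for the second.
We may assume that the index $j$ in (i) is fixed and that $y_n'\to y'\in\overline{O_j}\subset U_j\cap M$.
The first step of the path $x_n\link{\theta_n}b_n\link{\theta_n}a_n'$ has length at least $\tau-\theta_n$. So $\db(b_n,a_n')\to0$ by Proposition \ref{prop:links}, and hence $y_n\to P_j(y')$.
By Proposition \ref{prop:shield}, both $x_n$ and $y_n$ lie in $V_j$ for large $n$. This contradicts $\db(x_n,y_n)\ge\tau$ and proves the claim.

Fix such a $\theta$. A $\theta$-chain has no three consecutive new edges, because the second and third would both belong to $R^\theta$.
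A $\theta$-chain of length $3N$ for $R'$ would therefore contain at least $N$ edges of $R$, with at most two new edges between successive ones.
Successive edges of $R$ would be joined by at most five $\delta$-links through points of $S$, and hence by one $\varepsilon$-link.
This would give an $\varepsilon$-chain of length $N$ for $R$. So $R'$ is terminating.

Step 4: proof of \eqref{eq:Y}.
Let $\pi_n$ obey $R'$. By \eqref{eq:heavy} and vague convergence, for large $n$ we have $R'(G_n)=\varnothing$ and
\[
\pi_n\{y\in O_j\}>\pi_n\{x\in K\}\qquad(1\le j\le J).
\]
So for each $j$ there is $(x_j',y_j')\in G_n$ with $y_j'\in O_j$ and $x_j'\notin K$.
Both points are within $\delta_0$ of $S$. Since $R^0(G_n)=\varnothing$, we get $\db(x_j',y_j')<\tau'$, and thus $x_j'\in U_j$.

Suppose that $(x,y)\in G_n$ has $\db(x,y)\ge\tau$, and that $\db(y,b)\le\theta$ for some $b\in S$.
Choose $j$ with $\db(b,\xi_j)\le\delta/2$. Then $(P_j(y_j'),b)\in R^\theta(G_n)$, a contradiction.
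\end{proof}

\subsection{Existence of the Optimal Transport Map}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $M$ be a geometrically finite hyperbolic manifold of dimension $m\ge2$, let $\mu$ be a source measure, and let $\nu$ be any locally finite measure on $M$.
A solution for $(\mu,\nu)$ exists if and only if
\begin{equation}\label{eq:cond}
\nu(M)=\mu(M)\qquad\text{and}\qquad S(\nu)=S(\mu).
\end{equation}
When \eqref{eq:cond} holds, the following are also true.
\begin{enumerate}
\item[(a)] There is a solution whose map $T$ \emph{extends to the identity on $S$}. This means that for every $\tau>0$ there is $\theta>0$ such that $\db(x,y)\le\tau$ whenever $(x,y)\in\supp(\mathrm{id},T)_\#\mu$ and $\min\{\db(x,S),\db(y,S)\}<\theta$.
\item[(b)] The map $T$ of any solution is optimal on every Borel set $B$ with $\mu(B)<\infty$. That is, if $T'_\#\mu=\nu$ and $T'=T$ outside $B$, then
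\[
\int_B\ln\cosh d(x,T(x))\,d\mu\le\int_B\ln\cosh d(x,T'(x))\,d\mu .
\]
\item[(c)] If $M$ has finite volume, the solution is unique up to an additive constant.
\item[(d)] If $M$ has infinite volume, there are points $w\ne w'$ such that, for every $t$ with $|t|<d(w,w')$, some solution as in (a) has $\psi(w)-\psi(w')=t$. In particular there is a continuum of distinct maps. For $M=\Hm$, any two distinct points $w,w'$ may be used.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:basic}(a), the range of $t$ in (d) cannot be enlarged.

\begin{proof}
We prove necessity first, then construct a plan, then show that it comes from a potential. Parts (b), (c) and (d) follow in turn.

Step 1: necessity.
Let $\psi$ be a solution. Clearly $\nu(M)=\mu(M)$.
Suppose $\xi\in S(\mu)\setminus S(\nu)$, and let $O$ be an open neighborhood of $\xi$ with $\nu(O)<\infty$.
For each $n$, the set $T_\psi^{-1}(O\cup\{r\le n\})$ has finite $\mu$-measure, while every neighborhood of $\xi$ has infinite $\mu$-measure.
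So there are pairs $(x_n,y_n)\in\partial^c\psi$ converging to a pair $(\xi,\eta)$ of distinct points of $\partial M$.
A point of $S(\nu)\setminus S(\mu)$ yields such pairs in the same way.

On a minimizing geodesic from $x_n$ to $y_n$, choose $z_n$ with $\db(z_n,\xi)=\db(\xi,\eta)/2$. We may assume $z_n\to z\notin\{\xi,\eta\}$.
By Proposition \ref{prop:gromov}, $r(z_n)=(x_n|z_n)+(z_n|y_n)-(x_n|y_n)$ is bounded, so $z\in M$.
Apply \eqref{eq:slope} to $z_n$ and the point one unit further along the geodesic. In the limit we obtain $z'$ with $\psi(z)-\psi(z')=d(z,z')=1$.
By Proposition \ref{prop:basic}(a), $z'$ has no partner, which is a contradiction.

Step 2: construction of a plan.
Assume \eqref{eq:cond}. We need an approximating sequence such that, for every $\tau>0$, there is $\theta>0$ for which \eqref{eq:Y} and \eqref{eq:X} hold for all large $n$.
If $S=\varnothing$, these conditions are vacuous and both measures are finite. We then take optimal plans between finitely supported approximations of equal mass.
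If $S\ne\varnothing$, we start from any terminating rule and apply the two parts of Proposition \ref{prop:extend} alternately, for $\tau=1,\frac12,\frac13,\dots$. Proposition \ref{prop:kkm} gives a sequence that obeys all the resulting rules.

Choose $1$-Lipschitz functions $\psi_n$ with $G_n\subset\partial^c\psi_n$ and $\psi_n(o)=0$.
Along a subsequence, $\psi_n\to\psi$ locally uniformly and $\pi_n\to\pi$ vaguely on $X\times\Mb$.
Every point of $\supp\pi$ is a limit of points of $G_n$. Hence $G:=\supp\pi\cap(M\times M)$ is contained in $\partial^c\psi$.

The first marginal of $\pi$ is $\mu$, because $\Mb$ is compact.
By \eqref{eq:X}, for each compact $K\subset X$ there is a compact $K'\subset X$ such that, for large $n$, all pairs of $G_n$ with $y\in K$ have $x\in K'$.
Therefore the restriction of $\pi$ to $X\times X$ has second marginal $\nu$. This restriction is concentrated on $M\times M$, since $\mu$ and $\nu$ give no mass to the cusps.
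By \eqref{eq:Y}, $\supp\pi$ does not meet $X\times S$.
So $\pi$ has marginals $\mu,\nu$ and is concentrated on $G$. By \eqref{eq:Y} and \eqref{eq:X}, the set $G$ has the boundary behavior stated in (a).

Step 3: $\psi$ is a potential.
Let $x\in M$. Since $\mu$ has full support, there are $(x_n,y_n)\in G$ with $x_n\to x$ and $y_n\to y\in\Mb$.
The boundary behavior of $G$ excludes $y\in S$. If $y\in M$, it is a partner of $x$. It remains to exclude that $y$ is a cusp of full rank.

Place that cusp at $\infty$ in the upper half-space. All lifts of all the $x_n$ have height at most some $t_1$.
Choose $D$ such that every $\Gamma_\infty$-orbit in $\R^{m-1}$ meets every closed ball of radius $D$.
Let $(\tilde x',\tilde y')$ be any short lift of any pair of $G$.
Choose lifts $\tilde y_n$ with $s(\tilde y_n)\to\infty$, at horizontal distance at most $D$ from $\tilde y'$, and complete them to short lifts $(\tilde x_n,\tilde y_n)$.
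The horizontal distance from $\tilde x_n$ to $\tilde y_n$ is at most $D$, since otherwise an element of $\Gamma_\infty$ would bring $\tilde x_n$ closer.

Write $z_h$ for the horizontal part of $z$, and put
\[
Q(z,w)=2s(z)s(w)\cosh d(z,w)=|z_h-w_h|^2+s(z)^2+s(w)^2 .
\]
Inequality \eqref{eq:mono} reads $Q(\tilde x_n,\tilde y_n)Q(\tilde x',\tilde y')\le Q(\tilde x_n,\tilde y')Q(\tilde x',\tilde y_n)$.
Dividing by $s(\tilde y_n)^2$ and letting $n\to\infty$ gives $Q(\tilde x',\tilde y')\le4D^2+t_1^2+s(\tilde y')^2$. Hence $s(\tilde x')^2\le4D^2+t_1^2$.
But the possible points $\tilde x'$ are dense in $\Hm$, so this is absurd.

Thus $\psi$ is a potential. Partners are unique almost everywhere, so $\pi=(\mathrm{id},T_\psi)_\#\mu$. This proves existence and (a).

Step 4: optimality.
Let $\psi$ be any solution, and let $u_k,v_k$ be the truncations of $\psi,\psi^c$ to $[-k,k]$.
The number $u_k(x)+v_k(y)$ lies between $0$ and $\psi(x)+\psi^c(y)$, so it is at most $c(x,y)$.
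Since $\nu$ is locally finite, $T$ and $T'$ push $\mu|_B$ to the same finite measure. Hence
\[
\int_B(u_k+v_k\circ T)\,d\mu=\int_B(u_k+v_k\circ T')\,d\mu\le\int_Bc(x,T'(x))\,d\mu .
\]
The first integrand is nonnegative and tends to $c(x,T(x))$. Fatou's lemma gives (b).

Step 5: uniqueness in finite volume.
Here $\mu$ is finite. Let $\psi_1,\psi_2$ be solutions with maps $T_1,T_2$, and put $g=\psi_2^c-\psi_1^c$.
The definition of a partner gives
\[
g\circ T_1\le\psi_1-\psi_2\le g\circ T_2\quad\text{almost everywhere.}
\]
The functions $\arctan(g\circ T_1)$ and $\arctan(g\circ T_2)$ have the same integral, so equality holds almost everywhere.
Then $T_1(x)$ is a partner of $x$ for $\psi_2$. Thus $T_1=T_2$ almost everywhere, and (c) follows.

Step 6: non-uniqueness in infinite volume.
Take distinct points $\xi,\eta\in U\cap F$ in one chart. Let $w\ne w'$ lie in this order on the geodesic from $\xi$ to $\eta$ in $U$.
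If $M=\Hm$, we may instead take any $w\neq w'$ and let $\xi,\eta$ be the endpoints of their geodesic.
For a finite cyclically monotone $G$, put
\[
I(G)=\{\psi(w)-\psi(w'):\ \psi\text{ is $1$-Lipschitz and }G\subset\partial^c\psi\}.
\]
The constraints on $\psi$ are linear inequalities. So $I(G)$ is a nonempty interval, and it shrinks as $G$ grows.
Given $|t|<d(w,w')$, we therefore obtain a rule by setting
\[
R(G)=\begin{cases}\{(\eta,\xi)\}&\text{if }I(G)\subset(-\infty,t),\\
\{(\xi,\eta)\}&\text{if }I(G)\subset(t,\infty),\\
\varnothing&\text{if }t\in I(G).\end{cases}
\]

For small $\varepsilon$, a link $\xi\link{\varepsilon}\eta$ comes from a pair $(x,y)\in G$ close to $(\xi,\eta)$.
Pairs in $B_{9/10}$ are short, and so are all pairs when $M=\Hm$. Hence a minimizing geodesic from $x$ to $y$ passes close to $w$ and then close to $w'$, far from $y$.
By \eqref{eq:slope}, $I(G)\subset(t,\infty)$ once $\varepsilon$ is small enough, independently of $G$.
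In the same way, $\eta\link{\varepsilon}\xi$ forces $I(G)\subset(-\infty,t)$.
So there is no $\varepsilon$-chain of length two, and $R$ is terminating.

Begin Step 2 with this rule. For large $n$ we can choose $\psi_n$ with $\psi_n(w)-\psi_n(w')=t$, and the limit has the same property. This proves (d).
\end{proof}

For a discrete target, the theorem answers Problem \ref{prob}.

\begin{corollary}\label{cor:semi}
Let $M$ and $\mu$ be as in Theorem \ref{thm:main}, and let $\nu=\sum_i\nu_i\delta_{p_i}$ be as in Problem \ref{prob}.
Then Problem \ref{prob} is solvable if and only if \eqref{eq:cond} holds.
In that case the height vector is unique up to a constant if $M$ has finite volume, and otherwise there is a continuum of height vectors modulo constants.
The cells of every such height vector form a locally finite family. If $M$ has no cusp of full rank, the cells can be chosen compact.
\end{corollary}

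\begin{proof}
If $\varphi$ solves Problem \ref{prob}, then $\psi_\varphi=\inf_i\{c(\cdot,p_i)-\varphi_i\}$ is a potential, and $p_i$ is a partner of every point of $W_i(\varphi)$.
So $\psi_\varphi$ is a solution, and $\varphi_i=\psi_\varphi^c(p_i)$ because $W_i(\varphi)\ne\varnothing$.

Conversely, let $\psi$ be a solution and put $\varphi_i=\psi^c(p_i)$.
Almost every point has a partner among the $p_i$. By the last assertion of Proposition \ref{prop:basic}, every point does.
Hence $\psi=\psi_\varphi$, and $W_i(\varphi)$ is the set of points with partner $p_i$.
These sets cover $M$ and have measure $\nu_i$. By the same assertion, they form a locally finite family.
Thus height vectors and solutions correspond bijectively, and Theorem \ref{thm:main} applies.

Each $W_i$ is the projection of an intersection of closed half-spaces of $\Hm$, and this convex set has positive volume. So $W_i$ is the closure of its interior, and $W_i\times\{p_i\}$ lies in the support of the plan.
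For a solution as in Theorem \ref{thm:main}(a), the closure of $W_i$ in $\Mb$ therefore misses $S$. Without cusps of full rank, $S=\partial M$.
\end{proof}

The variational principle of \cite{NG} also extends. On a closed manifold, the increment of the energy used there is
\[
E(\varphi+h)-E(\varphi)=\int_M(\psi_\varphi-\psi_{\varphi+h})\,d\mu-\sum_ih_i\nu_i .
\]
If $\varphi$ solves Problem \ref{prob} on any of our manifolds and $h$ is finitely supported, the right side is defined and nonnegative, because $\psi_\varphi-\psi_{\varphi+h}\ge h_i$ on $W_i(\varphi)$.

A solution gives every point a partner, and Step 1 made use of this. The next result shows that the condition along $S$ is needed even for the weakest notion of optimal plan.

\begin{proposition}\label{prop:weak}
Let $\mu$ be a source measure. If some measure with marginals $\mu,\nu$ is concentrated on a cyclically monotone set, then $S\subset S(\nu)$.
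Hence, when $M$ has no cusp of full rank, such a measure exists if and only if \eqref{eq:cond} holds.
\end{proposition}

\begin{proof}
The measure is concentrated on $\partial^c\psi$ for some $1$-Lipschitz $\psi$. Almost every point has a partner, so the lift $\tilde\psi$ satisfies $|\nabla\tilde\psi|<1$ almost everywhere.
Let $\Lambda\subset\Hm$ be the union of all complete geodesics along which $\tilde\psi$ decreases at unit speed. This set is closed.

We use the standard estimate for transport rays; compare \cite{CFM}.
If $x\in\Lambda$, and $x^-,x^+$ lie one unit before and after $x$ on such a geodesic, then
\[
1-d(z,x^-)\le\tilde\psi(z)-\tilde\psi(x)\le d(z,x^+)-1\qquad(z\in\Hm).
\]
So $\tilde\psi$ is differentiable at $x$, and $-\nabla\tilde\psi(x)$ is the unit tangent of the geodesic. In particular $\sigma(\Lambda)=0$.
In local coordinates, the first-order Taylor polynomial at $x$ has error $O(|z-x|^2)$, locally uniformly in $x\in\Lambda$.
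For $x,x'\in\Lambda$ at small distance $h$, the two polynomials differ by $O(h^2)$ on a ball of radius $h$, so their gradients differ by $O(h)$.
Hence the map $\beta$ that sends $x\in\Lambda$ to the initial ideal point of its geodesic is locally Lipschitz.

By Eilenberg's inequality \cite[2.10.25]{Federer}, a locally Lipschitz map from a set of $m$-dimensional measure zero to the $(m-1)$-sphere has almost all fibers of length zero.
Every nonempty fiber of $\beta$ contains a geodesic. So $\beta(\Lambda)$ has measure zero.

Suppose $S\not\subset S(\nu)$. As $S(\nu)$ is closed and $F$ is dense in $S$, some chart has $\nu(V)<\infty$.
Let $a$ be any ideal point of $B_0$. As in Step 1 above, there are $(x_n,y_n)\in\partial^c\psi$ with $y_n\notin V$ and $r(y_n)\to\infty$, which have short lifts with $\tilde x_n\to a$.
A subsequence of $\tilde y_n$ converges to an ideal point $b\notin B_0$.
By \eqref{eq:slope}, $\tilde\psi$ decreases at unit speed on the geodesic from $a$ to $b$.
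Thus $\beta(\Lambda)$ contains an open subset of the sphere, a contradiction.
\end{proof}

\subsection{Prescribing the Gauss Curvature Measure}

We now regard $\Hm$ as the unit hyperboloid in the open future cone $C_f$ of Minkowski space, so that $\cosh d(x,y)=-\langle x,y\rangle$.
By a \emph{$\Gamma$-convex set} we mean a convex set of the form $\mathcal C=\{ty:y\in\Hm,\ t\ge\rho(y)\}$, with $\rho$ positive, continuous and $\Gamma$-invariant.
A point $x\in\Hm$ is a \emph{normal} at $\rho(y)y$ if $-\langle x,\cdot\rangle$ attains its minimum over $\mathcal C$ there.
The \emph{Gauss curvature measure} of a Borel set $B\subset M$ is the volume of the projection to $M$ of the set of normals at the points $\rho(y)y$ with $y$ over $B$.

For closed $M$, these measures are exactly those of mass $\sigma(M)$ \cite{Bertrand}. In infinite volume the mass constraint disappears.

\begin{theorem}\label{thm:gauss}
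Let $M$ be geometrically finite of infinite volume. Let $\nu$ be a locally finite measure on $M$ that is finite near each cusp of full rank.
Then $\nu$ is the Gauss curvature measure of a $\Gamma$-convex set.
The set can be chosen so that every point of $\Hm$ is a normal if and only if $S(\nu)=S$.
In particular, every locally finite measure on $\Hm$ is the Gauss curvature measure of a convex subset of $C_f$.
\end{theorem}

\begin{proof}
Take $\mu=\sigma$. We repeat Step 2 of the proof of Theorem \ref{thm:main}, using only the second part of Proposition \ref{prop:extend}, and we take each $\psi_n$ to be an infimum of functions $c(\cdot,y)+\text{const}$.
This gives a $1$-Lipschitz $\psi$ and a measure $\pi$ on $X\times\Mb$ with first marginal $\sigma$. The restriction $\pi'$ of $\pi$ to $M\times M$ is concentrated on $\partial^c\psi$ and has second marginal $\nu$.

Let $Y\subset M$ be the set of points that have a partner.
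Suppose $(x,\eta)\in\supp\pi$, with $x\in M$ and $\eta\in\partial M$. Applying \eqref{eq:slope} to $\psi_n$ and passing to the limit gives $z'$ with $\psi(x)-\psi(z')=d(x,z')=1$.
If $\psi$ is differentiable at $x$, then $|\nabla\psi(x)|=1$, and so $x\notin Y$.
Hence the first marginal of $\pi'$ is $\sigma|_Y$. Since partners are unique almost everywhere,
\begin{equation}\label{eq:curv}
\nu(B)=\sigma\{x: x\text{ has a partner in }B\}\quad\text{for every Borel set }B\subset M .
\end{equation}

Let $h$ be the $1$-homogeneous extension of $e^{\tilde\psi}$ to $C_f$. It is a limit of infima of linear functions, so it is concave. Put
\[
\mathcal C=\{z\in C_f:-\langle x,z\rangle\ge h(x)\text{ for all }x\in\Hm\}.
\]
This is a $\Gamma$-convex set, and its radial function $\rho$ is the lift of $e^{-\psi^c}$.
For $x\in\Hm$, concavity and homogeneity give a linear function $-\langle\cdot,z_0\rangle\ge h$ with equality at $x$.
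This function is positive on $C_f$, so $z_0$ lies in the closure of $C_f$, and $z_0+\varepsilon x\in\mathcal C$ for all $\varepsilon>0$.
Thus $\inf_{\mathcal C}(-\langle x,\cdot\rangle)=h(x)$.
It follows that $x$ is a normal at $\rho(y)y$ exactly when $\tilde\psi(x)-\ln\rho(y)=c(x,y)$.
These pairs project onto $\partial^c\psi$, so \eqref{eq:curv} says that $\mathcal C$ has Gauss curvature measure $\nu$.

If $S(\nu)=S$, we apply the last paragraph to a solution from Theorem \ref{thm:main}. It is an infimum of functions $c(\cdot,y)+\text{const}$ and satisfies \eqref{eq:curv}, and every point of $\Hm$ is then a normal.
Conversely, if every point is a normal of a $\Gamma$-convex set with curvature measure $\nu$, then $x\mapsto\ln\min_{\mathcal C}(-\langle x,\cdot\rangle)$ descends to a solution for $(\sigma,\nu)$. So $S(\nu)=S$.
\end{proof}

\section{Examples}

In these examples the source is the volume $\sigma$.

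\subsection{Hyperbolic Space}

Let $\{p_i\}\subset\Hm$ be locally finite, and give each site mass one.
By Corollary \ref{cor:semi}, the sites generate a power diagram that tiles $\Hm$ by compact polytopes of volume one if and only if they accumulate at every ideal point.
They may be arbitrarily sparse in some directions and arbitrarily dense in others.
The condition holds for an orbit of any cocompact lattice, whatever its covolume, and almost surely for a Poisson process of any positive intensity. The diagram is not claimed to be invariant.

Equal total masses are not sufficient. If infinitely many sites of mass one all lie in a half-space, both measures are infinite, but Proposition \ref{prop:weak} shows that there is no cyclically monotone plan.

For an explicit solution, take $\nu=\lambda\sigma$ on $\mathbb H^2$ with $\lambda>0$. Define $g$ by $\cosh r-1=\lambda(\cosh g(r)-1)$.
Let $T$ move each point along its ray from $o$, from radius $r$ to radius $g(r)$, and put $\psi(r)=\int_0^r\tanh(u-g(u))\,du$.
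The derivative of $u\mapsto\ln\cosh(u-g(r))-\psi(u)$ has the sign of $u-r$. So $T(x)$ is a partner of $x$, and $\psi$ is a solution.
For $\lambda\ne1$ the displacement tends to $|\ln\lambda|$, and the total cost is infinite.
For $\lambda=1$ we get the identity, and Theorem \ref{thm:main}(d) shows that even then there is a continuum of other solutions.

\subsection{Surfaces of Finite Type}

Let $M$ be a complete hyperbolic surface of finite topological type with at least one funnel. All its cusps have full rank, and $S$ is the union of the circles at infinity of the funnels.
Problem \ref{prob} is solvable exactly when the target has finite mass near each cusp and infinite mass near every point of every such circle.
No relation between the masses in different funnels is required.

\section{Conclusion}

On a geometrically finite hyperbolic manifold, the transport problem for the cost $\ln\cosh d$ from a source measure has two obstructions: the total mass, and the set of ideal points near which the mass is infinite.
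This extends the theory of \cite{Bertrand,NG} from closed manifolds to infinite volume, where solutions are never unique.
The following questions are not settled here.

\begin{itemize}
\item Describe all solutions in infinite volume, and find conditions at infinity that select one of them.
\item Replace the KKM argument by an efficient algorithm, and bound the size of the cells for well-distributed sites.
\item Treat geometrically infinite manifolds, and sources with $S(\mu)\ne S$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{NG} Y.~B. Ng and X.~Gu. Hyperbolic optimal transport. arXiv:2511.00244, 2025.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Bowditch} B.~H. Bowditch. Geometrical finiteness for hyperbolic groups. \emph{J. Funct. Anal.}, 113:245--317, 1993.

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

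\bibitem{GLSY} X.~Gu, F.~Luo, J.~Sun, and S.-T. Yau. Variational principles for Minkowski type problems, discrete optimal transport, and discrete Monge--Amp\`ere equations. \emph{Asian J. Math.}, 20:383--398, 2016.

\bibitem{McCann} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323, 1995.

\bibitem{Figalli} A.~Figalli. Existence, uniqueness, and regularity of optimal transport maps. \emph{SIAM J. Math. Anal.}, 39:126--137, 2007.

\bibitem{dVS} C.~de Valk and J.~Segers. Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061, 2018.

\bibitem{RSSV} A.~Reber, A.~Sabourin, J.~Segers, and C.~de Valk. Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491, 2026.

\bibitem{HS} M.~Huesmann and K.-T. Sturm. Optimal transport from Lebesgue to Poisson. \emph{Ann. Probab.}, 41:2426--2478, 2013.

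\bibitem{Huesmann} M.~Huesmann. Optimal transport between random measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 52:196--232, 2016.

\bibitem{GS} R.~E. Greene and K.~Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. \emph{Trans. Amer. Math. Soc.}, 255:403--414, 1979.

\bibitem{FG} A.~Figalli and N.~Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.}, 94:107--130, 2010.

\bibitem{Oliker} V.~Oliker. Embedding $S^n$ into $\R^{n+1}$ with given integral Gauss curvature and optimal mass transport on $S^n$. \emph{Adv. Math.}, 213:600--620, 2007.

\bibitem{Bertrand} J.~Bertrand. Prescription of Gauss curvature on compact hyperbolic orbifolds. \emph{Discrete Contin. Dyn. Syst.}, 34:1269--1284, 2014.

\bibitem{Fillastre} F.~Fillastre. Fuchsian convex bodies: basics of Brunn--Minkowski theory. \emph{Geom. Funct. Anal.}, 23:295--333, 2013.

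\bibitem{Zeng} P.~Zeng. \emph{Geometric variational principles and numerical methods for optimal transport}. PhD thesis, Tsinghua University, 2022.

\bibitem{Schneider1} R.~Schneider. The Gauss image problem for pseudo-cones. arXiv:2412.06005, 2024.

\bibitem{Schneider2} R.~Schneider. Pseudo-cones and measure transport. arXiv:2501.19263, 2025.

\bibitem{GuS} A.~Gusakova and P.~Spanos. Random Laguerre tessellations in hyperbolic space. arXiv:2611.14063, 2026.

\bibitem{KKM} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.}, 14:132--137, 1929.

\bibitem{CFM} L.~A. Caffarelli, M.~Feldman, and R.~J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.}, 15:1--26, 2002.

\bibitem{Federer} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

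\end{thebibliography}

\end{document}
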